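# Coverage by Dense Robotic Networks: The Differential Drive Constant to Within 0.12% and the Critical Arrival Rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study $m$ planar robots that must visit service requests arriving as a Poisson process with rate $\lambda$ and a bounded, compactly supported spatial density. For uniform demand and $\lambda\to0^+$, Savla and Frazzoli showed that the optimal mean wait is of order $m^{-1/3}$ for differential drive (DD) and double integrator (DI) robots. Their upper and lower bounds for DD robots differ by a factor of $5.4$. We give asymptotic bounds for DD robots that differ by less than $0.12\%$, for every such density. The upper bound comes from parking the robots on a lattice with parallel headings. For both models, we then prove that, as $m\to\infty$, the optimal wait is asymptotic to its light-load value if and only if $\lambda=o(m^{4/3})$. We also prove that it is of order $m^{-1/3}+\lambda^2/m^3$ for all $m$ and $\lambda$.

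## 1 Introduction

In a dense robotic network, each robot makes only short trips, and on short trips its motion constraints dominate the travel time. The best arrangement of such a network can therefore look very different from the best arrangement of a sparse one. Scaling laws detect this change. They do not say which arrangement to adopt, or how much traffic it can carry.

We examine these two questions for the Dynamic Traveling Repairperson Problem [4, 10]. Savla and Frazzoli [12] studied its light-load limit, the coverage problem, with uniform demand on a region of area $\mathcal A$. They found that the optimal cost belongs to $\Theta(m^{-1/3})$ for DD and DI robots. For DD robots with half-axle $\rho$ and top speed $w_{\max}$, their asymptotic bounds are $0.2125$ and $1.15$ times $(\rho\mathcal A/m)^{1/3}/w_{\max}$. We know of no later improvement of these constants. They left open sharper bounds, non-uniform demand and higher arrival rates.

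For Dubins vehicles, the order $m^{-1/3}$ in light load and the order $\lambda^2/m^3$ as $\lambda\to\infty$ with $m$ fixed appear in [7]; see also the survey [5]. Single-vehicle routing for DD robots, DI robots and more general systems is treated in [1, 6, 9, 11].

We make three contributions, all for bounded demand densities on a bounded region. First, we determine the leading constant for DD robots to within $0.12\%$. Second, for both models, we find the exact range of arrival rates in which the light-load optimum remains asymptotically attainable. Third, for both models, we find the order of the optimal cost uniformly in $m$ and $\lambda$. We do not prove that the normalized DD cost converges, and we do not obtain a comparably tight constant for DI robots.

## 2 Problem Formulation and Preliminary Concepts

This section describes the model, states the results and records two elementary tools.

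### Problem Formulation

Let $\mathcal Q\subset\mathbb R^2$ be a square and let $\mu$ be a probability measure on $\mathcal Q$ with a bounded density $\varphi$. The density may vanish, so other bounded environments are included. Requests $(t_j,q_j)$ form a Poisson process with intensity $\lambda\,dt\,d\mu$. Request $j$ waits for a time $T_j$, until some robot passes through $q_j$. As in [12], the robots are points and may leave $\mathcal Q$.

A DI robot has state $(p,\dot p)$ and satisfies $\|\dot p\|\le v_{\max}$ and $\|\ddot p\|\le u_{\max}$. A DD robot has state $(x,y,\theta)$ and satisfies
$$\dot x=v\cos\theta,\qquad \dot y=v\sin\theta,\qquad \dot\theta=\omega,\qquad |v|+\rho|\omega|\le w_{\max}.$$
The last constraint is equivalent to the two wheel-speed bounds of [12]. In the proofs for DD robots, we choose units in which $\rho=w_{\max}=1$.

An algorithm $\pi$ chooses the initial states and steers the robots without knowledge of future requests. It may be randomized. We set
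$$T_\pi=\limsup_{S\to\infty}\frac1{\lambda S}\,\mathrm E\sum_{t_j\le S}T_j,\qquad T(m,\lambda)=\inf_\pi T_\pi .$$
An algorithm can simulate a higher arrival rate by adding independent fictitious requests, so $T(m,\lambda)$ is non-decreasing in $\lambda$. The *coverage cost* is $T(m,0):=\lim_{\lambda\to0^+}T(m,\lambda)$.

Throughout, $r=m^{-1/3}$ and $\|\varphi\|_{3/4}=(\int\varphi^{3/4})^{4/3}$. The positive constants $c,C$ may change from line to line. They depend only on the robot model and its parameters, $\mathcal Q$ and $\varphi$.

### Main Results

**Theorem 1 (The constant for DD robots).** *Let $\Lambda=\rho^{1/3}\|\varphi\|_{3/4}/w_{\max}$. For DD robots and any rates $\lambda_m\ge0$ with $\lambda_m=o(m^{4/3})$,*
$$\frac34\Big(\frac{18}{13}\Big)^{1/3}\Lambda\le\liminf_{m\to\infty}m^{1/3}T(m,\lambda_m)\le\limsup_{m\to\infty}m^{1/3}T(m,\lambda_m)\le0.8369\,\Lambda .$$

The constant on the left is $0.83593\ldots$. For uniform demand on a set of area $\mathcal A$, we have $\Lambda=(\rho\mathcal A)^{1/3}/w_{\max}$.

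**Theorem 2 (Dependence on the arrival rate).** *The following hold for DD robots and for DI robots.*

*(i) As $m\to\infty$, $T(m,\lambda_m)/T(m,0)\to1$ if and only if $\lambda_m=o(m^{4/3})$.*

*(ii) For all $m\ge1$ and $\lambda\ge0$,*
$$c\,\big(m^{-1/3}+\lambda^2/m^3\big)\le T(m,\lambda)\le C\,\big(m^{-1/3}+\lambda^2/m^3\big).$$

### The Nearest-Robot Cost

Let $\tau(g,q)$ be the minimum time in which a robot in state $g$ can reach the point $q$, and let $\mathcal R_t(g)=\{q\in\mathbb R^2:\tau(g,q)\le t\}$. For a network state $\mathbf g=(g_1,\dots,g_m)$ and a random process $X$, write
$$H(\mathbf g)=\int\min_i\tau(g_i,q)\,d\mu(q),\qquad \langle X\rangle=\limsup_{S\to\infty}\frac1S\int_0^S\mathrm EX(t)\,dt .$$
Let $H_m^*$ be the infimum of $\langle H(\mathbf g)\rangle$ over all random feasible motions $\mathbf g(\cdot)$. A DD robot can remain in any state, so in that model $H_m^*=\inf_{\mathbf g}H(\mathbf g)$. This is also the optimal DD cost under the definition used in [12].

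The *excess wait* $Z_j=T_j-\min_i\tau(g_i(t_j),q_j)$ is non-negative. Since $\mathbf g(\cdot)$ is continuous and non-anticipating, the compensation formula for Poisson processes gives
$$\mathrm E\sum_{t_j\le S}T_j=\lambda\int_0^S\mathrm EH(\mathbf g(t))\,dt+\mathrm E\sum_{t_j\le S}Z_j .\tag{1}$$
In particular, $T(m,\lambda)\ge H_m^*$ for all $\lambda\ge0$.

### Detours

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[0,1]$ and vanishes outside $[-1/2,3/2]$. For $0<\ell\le1$ and $|y_0|\le\ell^2$, the graphs $y=y_0\chi(x/\ell)$ have uniformly bounded slope and curvature. Hence there is $v_0>0$ such that either robot can follow all of them with $\dot x=v_0$. We call such a motion an *$\ell$-detour*. It leaves a straight line and rejoins it without losing time. We take $v_0$ small enough that the robot can also follow any curve of curvature at most $1$ at speed $v_0$.

## 3 Lower Bounds

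The bounds in this section hold for every algorithm. They rest on the geometry of the reachable sets.

### Reachable Sets for the Robots

Define
$$\sigma(x,y)=\inf\Big\{2M-|x|+\frac{|y|}M:\ M\ge|x|,\ M>0\Big\}.$$
Then $\sigma(\ell x,\ell^2y)=\ell\sigma(x,y)$ for $\ell>0$. Moreover, $\sigma(x,y)\le t$ exactly when $|x|\le t$ and $|y|\le h_t(|x|)$, where
$$h_t(a)=\max_{M\ge a}M(t+a-2M)=a(t-a)+\tfrac18(t-3a)_+^2,\qquad 0\le a\le t.\tag{2}$$
We put $h_t(a)=0$ for $a>t$. Integrating (2) gives
$$\operatorname{Area}\{\sigma\le t\}=4\Big(\frac16+\frac1{72}\Big)t^3=\frac{13}{18}t^3.\tag{3}$$

Time-optimal DD trajectories were classified by Balkcom and Mason [3]. We need only the following estimate, which has a direct proof. It sharpens the coefficient $5/6$ used in [12].

**Lemma 1 (Small-time travel of a DD robot).** *For $g=(0,0,0)$, we have $\tau(g,q)\le\sigma(q)+\sigma(q)^2$. As $t\to0^+$, $\operatorname{Area}(\mathcal R_t(g))=\frac{13}{18}t^3+O(t^4)$.*

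*Proof.* By symmetry, take $q=(x,y)$ with $x\ge0$. Given $M\ge x$ with $M>0$, reverse by $M-x$, turn through $\arctan(|y|/M)$ and drive to $q$. This takes time at most $2M-x+|y|/M+|y|$. Since $h_t\le t^2/4$, we have $|y|\le\sigma(q)^2$, and the first claim follows. It implies $\{\sigma\le t-t^2\}\subset\mathcal R_t(g)$, which bounds the area from below.

Conversely, consider a trajectory of duration at most $t$ that ends at $(x,y)$. Let $P$ and $N$ be the distances driven forward and backward. Put $X=P-N$ and $M=\max\{P,N\}\ge|X|$. The oscillation of $\sin\theta$ is at most $\int|\omega|\le t-P-N=t+|X|-2M$. Since $\sin\theta$ starts at zero,
$$|y|=\Big|\int v\sin\theta\Big|\le M(\max\sin\theta-\min\sin\theta)\le h_t(|X|).$$
Also $|x|,|X|\le t$, $|x-X|\le t^3/2$ and $|\partial_ah_t|\le t$. Thus $|y|\le h_t(|x|)+t^4/2$, and the area is at most $\frac{13}{18}t^3+2t^5$. ∎

Set $\kappa(g)=13/18$ for a DD robot and $\kappa(g)=u_{\max}\|\dot p\|/3$ for a DI robot. By part (b) below, this is the agility function in the terminology of [1].

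**Lemma 2 (Properties shared by the two models).**

*(a) In a frame aligned with the initial heading or velocity, every trajectory satisfies $|\dot x(t)|\le C$ and $|\dot y(t)|\le Ct$. Hence $\operatorname{Area}(\mathcal R_t(g))\le Ct^3$ for all $t>0$.*

*(b) As $t\to0^+$, $\operatorname{Area}(\mathcal R_t(g))=(\kappa(g)+o(1))t^3$, uniformly in $g$.*

*(c) For each $K\ge1$ there is $C_K$ with the following property. Fix $\beta,\eta\in(0,1]$. For all sufficiently small $r$, whenever $g'$ is reached from $g$ within time $\beta r$,*
$$\operatorname{Area}\{q:\tau(g,q)\le Kr,\ \tau(g',q)>\tau(g,q)+\eta r\}\le C_K\beta r^3/\eta .$$

*Proof.* Part (a) follows from the bounds on speed and on turning rate or acceleration.

For DD robots, (b) is Lemma 1. Consider a DI robot with initial speed $\nu$, and fix $\nu_0>0$. If $\nu\le\nu_0$, both the area and $\kappa(g)t^3$ are at most $C(\nu_0+t)t^3$. If $\nu\ge\nu_0$, the position at time $s\le t$ satisfies $x=\nu s(1+O(t))$ and $|y|\le u_{\max}s^2/2$, with implied constants depending on $\nu_0$. Therefore $\mathcal R_t(g)$ lies in a set of the form
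$$\Big\{0\le x\le(1+O(t))\nu t,\quad |y|\le(1+O(t))\frac{u_{\max}x^2}{2\nu^2}\Big\}.$$
It also contains a set of this form, swept by the circular arcs of curvature at most $u_{\max}/\nu^2$ traversed at speed $\nu$. Such sets have area $(1+O(t))\kappa(g)t^3$. Letting $t\to0$ and then $\nu_0\to0$ proves (b).

For (c), note that $\mathcal R_s(g')\subset\mathcal R_{s+\beta r}(g)$ and $\kappa(g')=\kappa(g)+O(r)$. By (b), the difference of these two sets has area at most $C(K+2)^2\beta r^3+o(r^3)$, uniformly for $s\le(K+1)r$. Each point $q$ of the set in (c) lies in this difference for all $s\in[\tau(g,q),\tau(g,q)+\eta r]$. Integrating over $s\in[0,(K+1)r]$ gives the claim. ∎

By (a) and a union bound, there is $c_0\in(0,1)$ such that every network state satisfies
$$\mu\{q:\min_i\tau(g_i,q)\ge c_0r\}\ge\tfrac12.\qquad\text{Hence } H_m^*\ge c_0r/2.\tag{4}$$

### The Light-Load Bound

The next argument adapts the ball-volume bound of quantization theory [8, 13].

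**Theorem 3 (Asymptotic lower bound).** *Let $\bar\kappa=\sup_g\kappa(g)$. For both models,*
$$\liminf_{m\to\infty}m^{1/3}H_m^*\ge\tfrac34\,\bar\kappa^{-1/3}\|\varphi\|_{3/4}.$$

*Proof.* Fix $\xi>0$ and a continuous function $\psi>0$ on $\mathcal Q$, and put $\zeta=\xi\psi^{-1/4}$. Given $\mathbf g$, let $f=\min_i\tau(g_i,\cdot)/r$. Pointwise,
$$\min\{f,\zeta\}\ge\zeta-\sum_i\big(\zeta-\tau(g_i,\cdot)/r\big)_+ .$$
Each summand is supported on a set of diameter $O(r)$, on which $\psi$ and $\zeta$ are constant up to a factor $1+o(1)$. For a constant $\zeta_0$ in a bounded range, Lemma 2(b) gives
$$\int\big(\zeta_0-\tau(g_i,q)/r\big)_+dq=\int_0^{\zeta_0}\operatorname{Area}(\mathcal R_{sr}(g_i))\,ds\le(\bar\kappa+o(1))\frac{\zeta_0^4}{4m}.$$
Since $\psi\zeta^4=\xi^4$, we obtain, uniformly in $\mathbf g$,
$$\int\psi\min\{f,\zeta\}\ge\xi\int\psi^{3/4}-\frac{\bar\kappa\xi^4}4-o(1).$$
Replacing the weight $\psi$ on the left by $\varphi$ loses at most $\int(\psi-\varphi)_+\zeta\le\xi\int|\psi-\varphi|^{3/4}$. Let $m\to\infty$ and then $\psi\to\varphi$ in $L^1$. The lower limit in the statement is then at least $\xi\int\varphi^{3/4}-\bar\kappa\xi^4/4$. Finally, take $\xi^3=\bar\kappa^{-1}\int\varphi^{3/4}$. ∎

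*Remark 1.* For DI robots and uniform demand, Theorem 3 raises the coefficient of $(\mathcal A/(v_{\max}u_{\max}m))^{1/3}$ in the lower bound of [12] from $0.033$ to $\frac34\,3^{1/3}\approx1.08$.

### A Bound for Every Arrival Rate

We use the method of counting discretized trajectories, which was introduced in [2] and applied to vehicles in [1].

**Theorem 4 (Uniform lower bound).** *For both models and all $m,\lambda$, we have $T(m,\lambda)\ge c\,(m^{-1/3}+\lambda^2/m^3)$.*

*Proof.* For $\ell\le1$, define the *cell* of a reference state as follows.

- For a DI robot, it consists of the states whose position and velocity are within $\ell^2$ and $\ell$ of the reference values.
- For a DD robot, it consists of the states whose heading is within $\ell$ of the reference heading and whose position, in the reference frame, lies in $[-\ell,\ell]\times[-\ell^2,\ell^2]$.

All trajectories of duration $\ell$ that start in a given cell stay in one $C\ell\times C\ell^2$ rectangle. Their final states are covered by $C$ cells. For DI robots, this holds because the final position and velocity are within $C\ell^2$ and $C\ell$ of those of the unaccelerated reference motion. For DD robots, the final heading is within $2\ell$ of the reference heading, and rotating the frame by at most $2\ell$ enlarges the sides of the rectangle by a bounded factor.

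By iteration, every trajectory of duration $n\ell$ from a given state lies in one of $C^n$ sets, each of area at most $Cn\ell^3$.

Let $T_\pi<\infty$, and take $L>2T_\pi$ with $\lambda L\ge1$. By Markov's inequality, there is a window $[kL,(k+1)L]$ for which the expected number of requests that arrive in it and are fulfilled by time $(k+2)L$ is at least $\lambda L/2$.

Put $\ell=(\lambda L)^{-1/3}$ and $n=\lceil2L/\ell\rceil$, and condition on the states at time $kL$. For one robot, the number $Y$ of the window's requests in any of its $C^n$ sets is Poisson with mean at most $Cn$. Hence $\mathrm E\max Y\le\log\sum\mathrm Ee^Y\le Cn$. Summing over the robots gives, for a constant $C_1\ge1$,
$$\lambda L\le C_1m\big(L(\lambda L)^{1/3}+1\big).$$
With $L=\max\{3T_\pi,2C_1m/\lambda\}$, this yields $L\ge\lambda^2/(2C_1m)^3$. If $\lambda>(2C_1m)^{4/3}$, it follows that $3T_\pi\ge\lambda^2/(2C_1m)^3$. Otherwise $\lambda^2/m^3\le Cr$. In both cases, (4) completes the proof. ∎

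### The Critical Arrival Rate

When $\lambda$ is of order $m^{4/3}$, the order of the cost is unchanged, but we show that its constant must increase. The proof does not require knowing that constant. The first step shows that, in an efficient motion, a positive fraction of the demand depends on a single robot.

For $m\ge2$ and a network state $\mathbf g$, let $f_1(q)\le f_2(q)$ be the two smallest of the numbers $\tau(g_i,q)/r$. Define
$$G(\mathbf g)=\{q\in\mathcal Q:f_1(q)\le K,\ f_2(q)>f_1(q)+\gamma\}.$$

**Lemma 3 (Redundancy is inefficient).** *There are $K\ge1$ and $\gamma,p_0\in(0,1)$, independent of $m$, such that every random feasible motion and every $\alpha\in[0,1]$ satisfy*
$$\big\langle H(\mathbf g)+\alpha r\,\mu(G(\mathbf g))\big\rangle\ge H_m^*+2\alpha p_0r .$$

*Proof.* Take a closed track of curvature at most $1$ with a horizontal segment that extends one unit beyond $\mathcal Q$ on both sides. Translate it so that the height of this segment is uniform over the vertical range of $\mathcal Q$. A *patroller* follows this track at speed $v_0$ with a uniformly random phase.

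Fix a time, a point $q\in\mathcal Q$ and a small $s>0$. With probability at least $cs^3$, the patroller is on the segment, between $v_0s/2$ and $v_0s$ behind $q$, and within $(v_0s)^2$ of $q$ vertically. A $v_0s$-detour then reaches $q$ within time $s$. Also, its travel time to $q$ never exceeds $C$. Thus, for some $c_1\in(0,1)$ and all $s>0$, its travel time is at most $s$ with probability at least $\min\{1,c_1s^3\}$.

Form a motion $\mathbf g'$ by replacing each robot of $\mathbf g$, independently with probability $\varepsilon$, by an independent patroller. Condition on $\mathbf g$, and fix a time and a point $q$. Suppose that exactly $k$ original robots can reach $q$ within time $tr$, and that a patroller can do so with probability $P$. The probability that no robot of $\mathbf g'$ can do so is
$$\big(\varepsilon(1-P)\big)^k(1-\varepsilon P)^{m-k}.$$
This is at most $\varepsilon^ke^{-c_1\varepsilon t^3}$ when $c_1t^3\le m$. It vanishes when $c_1t^3>m$ and $k\ge1$. Integrating over $t$, we find that the new value $f_1'$ of $f_1$ satisfies
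$$\mathrm Ef_1'\le f_1-\int_0^{\min\{f_1,c_0\}}\big(1-e^{-c_1\varepsilon t^3}\big)dt+\varepsilon\int_{f_1}^{f_2}e^{-c_1\varepsilon t^3}dt+C_2\varepsilon^{5/3},$$
where $C_2=\int_0^\infty e^{-c_1t^3}dt$.

By (4), the $\mu$-average of the first integral is at least $4\gamma\varepsilon$, for some $\gamma\in(0,1)$ independent of $\varepsilon\in(0,1)$. Choose $\varepsilon$ with $C_2\varepsilon^{2/3}\le\gamma$. Then choose $K\ge1$ with $\int_K^\infty e^{-c_1\varepsilon t^3}dt\le\gamma$. The term containing the second integral is now at most $\varepsilon\gamma$ outside $G(\mathbf g)$ and at most $1$ on it. Therefore
$$\mathrm E[H(\mathbf g')\mid\mathbf g]\le H(\mathbf g)+r\mu(G(\mathbf g))-2\gamma\varepsilon r .$$
Set $p_0=\gamma\varepsilon$. Apply the definition of $H_m^*$ to the motion that equals $\mathbf g'$ with probability $\alpha$ and $\mathbf g$ otherwise. ∎

The second step shows that such a robot often receives two requests that it cannot both serve promptly.

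**Theorem 5 (Loss at the critical rate).** *For both models and each $\delta\in(0,1]$, there is $c_\delta>0$ such that $T(m,\delta m^{4/3})\ge H_m^*+c_\delta m^{-1/3}$ for all large $m$.*

*Proof.* Fix an algorithm $\pi$, and take $K,\gamma,p_0$ from Lemma 3. We will choose constants $0<\beta\le\eta\le\gamma/3$, independently of $m$ and $\pi$.

Condition on the history up to a time $t$, and suppose that $\mu(G(\mathbf g(t)))\ge p_0$. Compute $f_1,f_2$ from $\mathbf g(t)$, and let $G_i$ be the part of $G(\mathbf g(t))$ where robot $i$ is the nearest in travel time. These sets are disjoint, and $\mu(G_i)\le C/m$ by Lemma 2(a).

Consider a request that arrives in $G_i$ during $(t,t+\beta r]$. Call it

- *prompt* if it is fulfilled by time $t+(f_1(q_j)+3\eta)r$;
- *stable* if $\tau(g_i(t_j),q_j)\le(f_1(q_j)+\eta)r$.

A stable request that is not prompt has $Z_j\ge(2\eta-\beta)r\ge\eta r$. Since $3\eta\le\gamma$, a prompt request must be fulfilled by robot $i$. This happens no earlier than $t+f_1(q_j)r$.

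Suppose that two prompt requests lie at $q,q'\in G_i$ with $|f_1(q)-f_1(q')|\le\eta$. Robot $i$ visits them at most $4\eta r$ apart in time, and both by time $t+(K+1)r$. By Lemma 2(a), $q'-q$ lies in a centered $C\eta r\times C\eta r^2$ rectangle $B_i$, determined by $g_i(t)$. We call a pair $(q,q')\in G_i^2$ *conflicting* if $|f_1(q)-f_1(q')|\le\eta$ and $q'-q\notin B_i$. Two conflicting requests cannot both be prompt.

Split each $G_i$ into at most $2K/\eta$ classes, on each of which $f_1$ varies by at most $\eta$. By the Cauchy–Schwarz inequality over all the classes, the conflicting pairs have total $\mu\otimes\mu$ measure at least
$$\frac{p_0^2\eta}{2Km}-\frac{C\eta^2}m .$$
Fix $\eta$ small enough that this is at least $c\eta/m$.

The expected number of arrivals in the window is $n=\lambda\beta r=\beta\delta m$, so $e^{-n\mu(G_i)}\ge c$. Hence the expected number of sets $G_i$ that receive exactly two requests, and for which these conflict, is at least $c\eta n^2/m$.

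By Lemma 2(c), at any instant of the window and whatever the history, unstable requests arrive in $G_i$ at rate at most $C\lambda\beta/(\eta m)$. All requests arrive in $G_i$ at rate $\lambda\mu(G_i)$. Thus the expected number of pairs that lie in a common $G_i$ and contain an unstable request is at most $C\beta n^2/(\eta m)$.

Fix $\beta$ to be a sufficiently small multiple of $\eta^2$. Subtracting the two estimates, the expected number of stable requests that are not prompt is at least $c\eta\beta\delta n$. Consequently, for some $\alpha\in(0,1]$ depending on $\delta$,
$$\mathrm E\sum_{t<t_j\le t+\beta r}Z_j\ge\alpha r\cdot\lambda\beta r\cdot\Pr\big[\mu(G(\mathbf g(t)))\ge p_0\big].$$
Integrate over $t\in[0,S-\beta r]$. Each request is counted for a set of times $t$ of length at most $\beta r$. Using (1), the inequality $\mathbf 1\{z\ge p_0\}\ge z-p_0$ for $z\le1$, and Lemma 3, we get
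$$T_\pi\ge\big\langle H(\mathbf g)+\alpha r\,(\mu(G(\mathbf g))-p_0)\big\rangle\ge H_m^*+\alpha p_0r .\qquad∎$$

## 4 Algorithms and their Analyses

We give three algorithms. The first arranges idle DD robots, the second handles arbitrary loads, and the third adapts any good light-load motion to subcritical loads.

### The Aligned Lattice (AL) Algorithm

Let $s=0.47$ and $d=0.38$. Let $\mathcal L$ be the lattice generated by $(4s,0)$ and $(s,d)$, whose cell area is $V=4sd=0.7144$. The set $\{\sigma\le1\}$ has two bulges, a narrow waist and pointed ends. Shifting successive rows by a quarter period places the bulges of one row against the waists and ends of the next.

The algorithm takes a function $\psi>0$ that equals a constant $\psi_k$ on each square $\mathcal Q_k$ of a grid partition of $\mathcal Q$, and a number $\xi>0$. Put $\ell_k=\xi\psi_k^{-1/4}r$. For each $k$, park a robot at every point $(\ell_kx,\ell_k^2y)$, with $(x,y)\in\mathcal L$, that lies within distance $C\ell_k$ of $\mathcal Q_k$, for a sufficiently large $C$. All headings are horizontal. A request is served by the robot with the least travel time, which then retraces its path.

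**Lemma 4 (Cost of the lattice).** *The bounded periodic function $\Sigma(q)=\min_{p\in\mathcal L}\sigma(q-p)$ has mean less than $0.8369\,V^{1/3}$.*

*Proof.* We integrate over the fundamental domain $F=[0,4s]\times[0,d]$. At abscissa $x$, let $a$ and $b$ be the distances from $x$ and from $x-s$ to $4s\mathbb Z$. Then $a,b\le0.94$. Put
$$D(t)=d-h_t(a)-h_t(b),\qquad \Delta=D(1).$$
Using only the two rows of lattice points that bound $F$, we see that $\{y\in[0,d]:\Sigma(x,y)>t\}$ has length at most $D(t)_+$.

By (2), $\partial_th_t(a)=\max\{a,(t+a)/4\}$ for $t>a$. Suppose that $-D'(t)\ge W$ for $t>0.94$ and that $\Delta>-0.06W$. Then the zero $t_*$ of $D$ exceeds $0.94$, and
$$\int_0^d\Sigma(x,y)\,dy\le\int_0^1D\,dt+\int_1^{t_*}D\,dt\le\int_0^1D\,dt+\frac{\Delta^2}{2W}.\tag{5}$$
The last inequality holds whether $t_*\ge1$ or $t_*<1$. By (2) and (3),
$$\int_0^{4s}\!\!\int_0^1D\,dt\,dx=V-\frac{13}{72}+2\int_{0.94}^1a(1-a)^2da=V-\frac{13}{72}+0.00013752.$$

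As $x$ crosses $[0,4s]$, the unordered pair $\{a,b\}$ runs twice through each row of the following table, with $|dz/dx|=1$. The last two columns are upper bounds.

| $\{a,b\}$ | range of $z$ | $\Delta$ | $W$ | $10^5\int\Delta^2dz$ | $10^5\int\Delta^2dz/W$ |
|---|---|---|---|---|---|
| $\{z,\ s-z\}$ | $[0,s/2]$ | in $[-0.0059,\,0.0059]$ | $0.5875$ | $0.82$ | $1.4$ |
| $\{z,\ s+z\}$ | $[0,1/3]$ | $0.0059-0.31z+0.875z^2$ | $0.705$ | $7.81$ | $11.1$ |
| $\{z,\ s+z\}$ | $[1/3,s]$ | $2(z-0.265)^2-0.00955$ | $1.136$ | $19.53$ | $17.2$ |
| $\{\frac{3s}2-z,\ \frac{3s}2+z\}$ | $[0,s/2]$ | $2z^2-0.03595$ | $1.41$ | $25.51$ | $18.1$ |

In the first row, $\Delta=0.0059-0.19z+0.875z^2$ for $z\le s-1/3$, and $\Delta=d-((1+z)^2+(1.47-z)^2)/8$ otherwise. The four values of $W$ come from the lower bounds $(1.88+s)/4$, $s+0.94/4$, $s+2/3$ and $3s$ on $-D'$. In every row, $\Delta>-0.06W$.

Since each row is traversed twice, the integral of $\Delta^2/(2W)$ over $x$ is at most $47.8\cdot10^{-5}$. Hence (5) gives
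$$\int_F\Sigma\le0.7144-\frac{13}{72}+0.00062<0.53447.$$
Finally, $V^{1/3}>0.89395$, so $0.8369\,V^{4/3}>0.53447$. ∎

**Theorem 6 (Analysis of the AL algorithm).** *For DD robots, $\limsup_{m\to\infty}m^{1/3}H_m^*\le0.8369\,\|\varphi\|_{3/4}$.*

*Proof.* Fix $\varepsilon\in(0,1)$. Choose a non-negative grid step function $\psi_0$ with $\int|\psi_0-\varphi|\le\varepsilon$. Set $\psi=\psi_0+\varepsilon$, and define $\xi$ by $V\xi^3=(1+\varepsilon)\int\psi^{3/4}$. The number of robots used is
$$(1+o(1))\sum_k\frac{\operatorname{Area}(\mathcal Q_k)}{V\ell_k^3}=(1+o(1))\frac m{1+\varepsilon},$$
which is at most $m$ for large $m$. Park the remaining robots anywhere.

Since $\Sigma$ is bounded, the lattice point that attains $\Sigma(q)$ is within a bounded distance of $q$. By Lemma 1 and the scaling of $\sigma$, the least travel time to $(x,y)\in\mathcal Q_k$ is therefore at most $(1+o(1))\ell_k\Sigma(x/\ell_k,y/\ell_k^2)$. Using $\varphi\le\psi+(\varphi-\psi)_+$ and Lemma 4, we obtain
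$$\limsup_{m\to\infty}m^{1/3}H_m^*\le0.8369\,V^{1/3}\xi\int\psi^{3/4}+C\xi\int(\varphi-\psi)_+\psi^{-1/4}.$$
The first term equals $0.8369(1+\varepsilon)^{1/3}\|\psi\|_{3/4}$, and the second is at most $C\varepsilon^{3/4}$. Let $\varepsilon\to0$. ∎

*Remark 2.* The Median Clustering algorithm of [12] gathers robots at common sites and spreads out their headings. Theorems 3 and 6 show that, asymptotically, no use of clustering or varied headings can improve on aligned lattices by more than $0.12\%$.

### The Box Patrol (BP) Algorithm

This is a variant of the bead-tiling algorithms of [7, 11]. We need a second-moment estimate that is uniform in $m$ and $\lambda$.

Given $\ell\le1$, cover $\mathcal Q$ by horizontal rows of $\ell\times\ell^2$ boxes. Extend the center line of each row by two units at both ends. Take a closed route of curvature at most $1$ and length at most $C\ell^{-2}$ that runs along each of these segments twice, from left to right. The robots follow the route at speed $v_0$, equally spaced.

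The first pass along a row serves its even-numbered boxes, and the second pass serves the odd-numbered ones. At distance $\ell/2$ before a box that it serves, a robot claims the oldest unclaimed request in that box, if there is one, and visits it by an $\ell$-detour. Successive detours do not overlap, and the spacing of the robots is preserved.

**Theorem 7 (Analysis of the BP algorithm).** *For both models and all $m\ge1$ and $\lambda>0$, there is a choice of $\ell$ for which*
$$\frac1{\lambda S}\,\mathrm E\sum_{t_j\le S}T_j^2\le C\big(m^{-1/3}+\lambda^2/m^3\big)^2\qquad\text{for all }S>0.$$

*Proof.* Each box has service opportunities at regular intervals of length $P\le C/(m\ell^2)$. The numbers $A_k$ of arrivals in the box between opportunities are independent Poisson variables with mean at most $C\lambda\ell/m$. Choose $\ell=\min\{m^{-1/3},cm/\lambda\}$, with $c$ small enough that this mean is at most $1/2$.

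The number of unclaimed requests just after an opportunity satisfies $N_{k+1}=(N_k+A_{k+1}-1)_+$, with $N_0=0$. Hence
$$\mathrm Ee^{N_{k+1}}\le1+e^{(e-1)/2-1}\,\mathrm Ee^{N_k}.$$
Since $(e-1)/2<1$, we get $\sup_k\mathrm Ee^{N_k}\le C$.

A request inserted between opportunities $k$ and $k+1$ waits at most $(N_k+A_{k+1}+1)P+C\ell$. By the Mecke formula for Poisson processes, the mean square wait is at most $C(P+\ell)^2$. Our choice of $\ell$ gives $P+\ell\le C(m^{-1/3}+\lambda^2/m^3)$. ∎

*Remark 3.* Theorems 4 and 7 prove Theorem 2(ii). In particular, $cr\le H_m^*\le T(m,0)\le Cr$.

### The Random Reserve (RR) Algorithm

Fix $\varepsilon\in(0,1/2)$ and a reference motion $\mathbf g(\cdot)$, independent of the requests, with $\langle H(\mathbf g)\rangle\le H_m^*+\varepsilon r$. For DD robots, take it to be at rest.

Choose $\lceil\varepsilon m\rceil$ robots uniformly at random to form the *reserve*. The reserve runs the BP algorithm on all requests, ignoring any service by the other robots. Each other robot follows its reference trajectory with time slowed by the factor $1-\varepsilon$.

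A request $(t,q)$ is offered to the robot $i$ that minimizes $\tau(g_i((1-\varepsilon)t),q)$, with ties broken by index. It is *refused* if robot $i$ is in the reserve, if this travel time exceeds $r/\varepsilon$, or if robot $i$ is busy. Otherwise, the robot follows the corresponding fastest path, slowed by the same factor. It is busy until it has rejoined its slowed reference trajectory.

**Theorem 8 (Analysis of the RR algorithm).** *For both models, if $\lambda_m=o(m^{4/3})$, then $T(m,\lambda_m)=H_m^*+o(m^{-1/3})$.*

*Proof.* By (1), only the upper bound is needed. By monotonicity, we may assume $\lambda_m>0$.

We first show that a robot need only be busy for time $C_\varepsilon r$. A DD robot retraces its path. A DI robot reaches the request within time $2r/\varepsilon$. Its position and velocity then differ from those of the slowed reference by vectors $e_0,e_1$ with $\|e_0\|\le C(r/\varepsilon)^2$ and $\|e_1\|\le Cr/\varepsilon$. At time $s$ after the visit, let its displacement from the slowed reference be
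$$(e_0+se_1)\,\chi\big(s/(Br)\big).$$
The added acceleration is at most $C((\varepsilon B)^{-1}+(\varepsilon B)^{-2})$, which is below $\varepsilon u_{\max}$ for a suitable $B=B(\varepsilon)$. The added velocity is at most $C_\varepsilon r$, which is below $\varepsilon v_{\max}$ for large $m$. The slowed reference leaves at least this much slack in both constraints. The return is thus feasible, and it ends by time $s=3Br/2$.

Next we bound the long-run expected fraction of refused requests. The fraction offered to the reserve is at most $2\varepsilon$ for large $m$. The fraction with travel time above $r/\varepsilon$ is at most $C\varepsilon$, by Markov's inequality and Remark 3.

For the third cause of refusal, condition on the reference motion and the reserve. The robot $i$ offered a request $(t,q)$ is then determined. It can be busy only if, at some time $t'\in[t-C_\varepsilon r,t)$, a request arrived in $\mathcal R_{r/\varepsilon}(g_i((1-\varepsilon)t'))$. By Lemma 2(a), this has probability at most $C_\varepsilon\lambda_mr^4=o(1)$. So the refused fraction is at most $C\varepsilon$ for large $m$.

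By Theorem 7, the root mean square wait for service by the reserve is at most $C\varepsilon^{-1/3}r$ for large $m$. The Cauchy–Schwarz inequality, applied to the refused requests, gives
$$T(m,\lambda_m)\le\frac{H_m^*+\varepsilon r}{1-\varepsilon}+C\varepsilon^{1/2}\varepsilon^{-1/3}r\le H_m^*+C\varepsilon^{1/6}r .$$
Since $\varepsilon$ is arbitrary, the claim follows. ∎

### Proof of the Main Results

Theorem 1 follows from Theorems 3, 6 and 8. Restoring the unit of length $\rho$ and the unit of time $\rho/w_{\max}$ turns $\|\varphi\|_{3/4}$ into $\Lambda$.

Theorem 2(ii) was obtained in Remark 3. For Theorem 2(i), recall that $H_m^*$ is of order $r$, and that $T(m,0)=H_m^*+o(r)$ by Theorem 8. If $\lambda_m=o(m^{4/3})$, Theorem 8 shows that the ratio tends to one. Otherwise, $\lambda_m\ge\delta m^{4/3}$ along a subsequence, for some $\delta\in(0,1]$. By Theorem 5 and monotonicity in $\lambda$, the ratio is eventually bounded away from one along that subsequence. ∎

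## 5 Conclusion

For bounded demand densities on a bounded region, we have determined the asymptotic coverage cost of DD robots to within $0.12\%$, using lattices with parallel headings. For both DD and DI robots, the light-load optimum remains asymptotically attainable exactly when $\lambda=o(m^{4/3})$. For $\lambda\ge m^{4/3}$, the cost is of order $\lambda^2/m^3$.

It remains open whether $m^{1/3}T(m,0)$ converges, and whether some lattice is asymptotically optimal for DD robots with uniform demand. The leading constant for DI robots, and the constant for either model when $\lambda$ is proportional to $m^{4/3}$, are also not determined here.
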